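# Complexity of best improvement for the *p*-median problem on random matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the *p*-median problem with $n$ facilities, $n$ customers, independent uniformly distributed costs, and $p=\lfloor\alpha n\rfloor$ for a fixed $0<\alpha<1-1/e$. An improving swap is called steep if it gains at least the amount by which the current solution violates the Karush–Kuhn–Tucker conditions. We prove that, for every fixed $\varepsilon>0$, the longest sequence of steep swaps from any starting solution has length at most $n^{1+\varepsilon}$, with high probability and in expectation. This covers the best improvement rule and descent in the neighborhood $\mathrm{FM}_1$. The exponent 1 is optimal. The bound fails without steepness, since with high probability some descent has $\Omega(n^2)$ steps.

*Keywords:* Local search; Pivoting rules; Karush–Kuhn–Tucker conditions; Random matrices; Average case complexity

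## 1. Introduction

An instance of the *p*-median problem consists of a set $I$ of facilities, a set $J$ of customers, costs $g_{ij}$, and an integer $p$. A solution is a set $S\subset I$ of $p$ open facilities, and its cost $F(S)=\sum_{j}\min_{i\in S}g_{ij}$ is to be minimized. A swap closes one facility and opens another. A descent is a sequence of improving swaps, and a pivoting rule says which swap to take.

Alekseeva et al. (2008) proved that this local search problem is tightly PLS-complete, so every pivoting rule needs exponentially many steps in the worst case. Brauer (2017) obtained similar results for metric facility location and discrete $K$-means. Alekseeva et al. also made two separate observations. First, every Swap-optimum satisfies the Karush–Kuhn–Tucker (KKT) conditions of a polynomial relaxation. Second, in experiments on uniformly random square matrices with $p=n/10$, the number of steps of best improvement grows linearly. They suggested a theoretical study of random matrices.

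We ask whether the first observation explains the second. *How long can a descent on a random matrix be if each step gains at least the current violation of the KKT conditions?* For square matrices with independent uniform entries and $p=\lfloor\alpha n\rfloor$, $0<\alpha<1-1/e$, the answer is $n^{1+o(1)}$. This holds even if the start is chosen after the matrix is seen. The restriction on $\alpha$ is natural. For $\alpha>1-1/e$ the column minima lie in fewer than $p$ rows with high probability, and opening these rows is optimal.

We know of no published polynomial bound for this model. The probabilistic analysis of Ahn et al. (1988) concerns the linear relaxation. The method of Tovey (1997) gives $O(n^2)$ expected steps if the values $F(S)$ are independent, which is not the case here. For other problems, polynomial bounds on random or perturbed inputs are known for 2-Opt (Englert et al., 2014) and for Max-Cut on graphs of logarithmic degree (Elsässer and Tscheuschner, 2011). For Max-Cut on complete graphs, Bibak et al. (2021) obtain the exponent 7.83. For swaps in graph partitioning, Chen et al. (2023) obtain a quasi-polynomial bound.

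These results bound from below the gain of every step or every short sequence of steps. They therefore apply to all pivoting rules, and Theorem 2 shows that no such argument can give less than $n^2$ here. We instead use the Lagrange multiplier as a price that splits a swap into two local moves, and show that this price moves very slowly.

We borrow the enumeration of local configurations from Elsässer and Tscheuschner (2011) and the use of linearly independent gains from Etscheid and Röglin (2017). Confining a descent by a percolation argument is an idea from zero-temperature spin dynamics (Nanda et al., 2000).

Section 2 defines steep descents. Section 3 describes the structure of a random matrix, and Section 4 shows that the facilities able to make small steps form small clusters. Section 5 studies the multiplier. The upper bound is proved in Section 6 and the lower bounds in Section 7. Section 8 lists open questions.

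## 2. Pivoting rules and the KKT gap

Let $2\le p<|I|$. We write $S-r+i$ for $(S\setminus\{r\})\cup\{i\}$. The *marginal value* of a facility and the *KKT gap* of a solution are
$$v_i(S)=F(S-i)-F(S+i),\qquad \kappa(S)=\max_{i\notin S}v_i(S)-\min_{r\in S}v_r(S).$$

To explain the name, write $F$ as a multilinear polynomial $P(y)$, where $y_i=1$ means that $i$ is closed. Then $v_i(S)=\partial P/\partial y_i$. Consider minimizing $P$ over $[0,1]^I$ subject to $\sum_i y_i=|I|-p$. The KKT conditions at $S$ ask for a multiplier $\lambda$ with $v_i(S)\le\lambda\le v_r(S)$ for all $i\notin S$ and $r\in S$. So they hold exactly when $\kappa(S)\le0$.

The marginal value of a closed facility cannot decrease when $S$ shrinks. Hence, for $r\in S$ and $i\notin S$,
$$F(S)-F(S-r+i)=v_i(S-r)-v_r(S)\ge v_i(S)-v_r(S).\tag{1}$$
In particular, every Swap-optimum has $\kappa\le0$.

Theorem 1 of Alekseeva et al. (2008) also asserts the converse, but that direction fails. Take three facilities and two customers with cost columns $(0,1,3)$ and $(3,3,0)$. At $S=\{2,3\}$ the marginal values are $1,2,3$, so $\kappa(S)=-1$, yet $\{1,3\}$ is better. Our analysis therefore allows a descent to continue through KKT points.

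**Definition 1.** A swap $S\to S'$ is *steep* if $F(S)-F(S')$ is positive and at least $\kappa(S)$. A descent is steep if all its swaps are.

The *best improvement* rule takes a swap of largest gain. This is the same as descent in the neighborhood $\mathrm{KL}_1$. Descent in $\mathrm{FM}_1$ chooses $r\in S$ minimizing $F(S-r)$, then $i\notin S$ minimizing $F(S-r+i)$, and stops if this swap does not improve.

**Lemma 1.** *Best improvement and $\mathrm{FM}_1$ produce steep descents, and they stop only at solutions with $\kappa\le0$.*

**Proof.** Each rule does at least as well as exchanging an open facility of smallest marginal value for a closed one of largest marginal value. Apply (1). □

## 3. Random matrices

From now on $|I|=|J|=n$ is large and $p=\lfloor\alpha n\rfloor$, where $0<\alpha<1-1/e$ is fixed. The costs are independent and uniform on $[0,n]$; the scale does not affect the descent. We call an event *likely* if it fails with probability $O(n^{-6})$. Put
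$$C=24/\alpha,\qquad B=2C/\alpha+1,\qquad K=3B,\qquad \gamma=(\log n)^2/n,$$
and fix $\beta\in(0,1)$ with $1-\exp(-e^{-2\beta})>\alpha$.

Almost surely all entries are distinct. Let $b_j$ be the cheapest facility for customer $j$, and define
$$a_{ij}=g_{ij}-g_{b_jj},\qquad e_j(S)=\min_{i\in S}a_{ij},$$
$$N_j=\{i:a_{ij}\le K\},\qquad J_i=\{j:i\in N_j\},\qquad V_i=\prod_{j\in J_i}|N_j|.$$
Two facilities are *adjacent* if they lie in a common set $N_j$. Facility $i$ and its neighbors together number at most $V_i$.

The *pattern* of the matrix consists of the column minima, the facilities $b_j$, and the sets $N_j$. Given a pattern whose minima are at most $n-K$, the numbers $a_{ij}$ with $i\in N_j\setminus\{b_j\}$ are independent and uniform on $[0,K]$. We call them the *offsets*.

**Definition 2.** A facility $i$ is a *reference* with *anchor* $i'$ if there are customers $j,j'$ with
$$N_j=\{i,i'\},\quad b_j=i,\quad N_{j'}=\{i'\},\quad J_i=\{j\},\quad J_{i'}=\{j,j'\}.$$
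Its *level* is $a_{i'j}$. We list the levels as $z_1>\dots>z_R$ and put $z_0=K$, $z_{R+1}=0$.

**Lemma 2.** *For every fixed $k$ we have $\mathbb E V_i^k=O(1)$. There are a constant $c>0$ and a bound $V=n^{o(1)}$ such that (a) holds with probability at least $1-4^{-n}$ and (b)–(d) are likely.*

*(a) All column minima are at most $n-K$. Every solution $S$ has $F(S)\le Cn$ and $\min_{r\in S}v_r(S)\le B-1$.*

*(b) $V_i\le V$ for all $i$.*

*(c) Every solution $S$ has a closed facility $i$ with $v_i(S)>2\beta$.*

*(d) $z_q-z_{q+1}\le\gamma$ for $0\le q\le R$. Each of $[0,\beta)$ and $(2B,K]$ contains at least $cn$ levels.*

**Proof.** (a) Fix $S$, and let $d_j$ be the second smallest entry of column $j$ in the rows of $S$. Split $S$ into two parts of size at least $\alpha n/3$. The minimum $X$ of a column over one part satisfies $\Pr(X>x)\le e^{-\alpha x/3}$, so $\mathbb E e^{\alpha X/6}\le2$. Since $d_j$ is at most the sum of the two minima,
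$$\Pr\Big(\sum_j d_j>Cn\Big)\le4^ne^{-4n}.$$
A union bound over all $S$ gives at most $5^{-n}$. Both $F(S)$ and $\sum_{r\in S}v_r(S)$ are at most $\sum_jd_j$, and $p\ge\alpha n/2$. Finally, some column minimum exceeds $n-K$ with probability at most $n(K/n)^n$.

(b) A column minimum exceeds $n/2$ with probability $2^{-n}$. Otherwise $|N_j|-1$ is dominated by a binomial variable with parameters $n$ and $2K/n$. So every fixed moment of $|N_j|$ is bounded. The columns are independent and the rows are exchangeable, whence
$$\mathbb EV_i^k=\Big(1+\tfrac1n\mathbb E\big[|N_1|(|N_1|^k-1)\big]\Big)^n=O(1).$$
By Markov's inequality, for each fixed $\zeta>0$ and large $n$ we have $\Pr(\max_iV_i>n^\zeta)\le n^{-6}$. Let $\zeta$ tend to zero slowly enough.

For the remaining parts we use the inequality of McDiarmid (1989). If a function of $n$ independent arguments changes by at most $D$ when one argument changes, it deviates from its mean by $x$ or more with probability at most $2\exp(-2x^2/(nD^2))$.

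(c) The two smallest entries of a column differ by more than $2\beta$ with probability $e^{-2\beta}+o(1)$. The number of distinct facilities $b_j$ over such columns has mean $(1-\exp(-e^{-2\beta})+o(1))n$, and $D=1$. So it is likely to exceed $p$. Every solution then leaves one of these facilities closed.

(d) The variable $|N_j|-1$ converges to a Poisson variable with mean $K$. A given pair of facilities meets $N_j$ with probability $O(1/n)$. Hence each quadruple $(i,i',j,j')$ with $i\ne i'$ and $j\ne j'$ satisfies Definition 2 with probability $\Omega(n^{-3})$, and $\mathbb ER=\Omega(n)$.

Replace every $N_j$ of size above $n^{1/4}$ by the empty set. By the moment bounds, it is likely that this changes nothing. After the replacement, one column changes $R$ by at most $2n^{1/4}$. So $R=\Omega(n)$ is likely.

Given the pattern, the levels are independent and uniform on $[0,K]$. A fixed interval of length $\gamma/2$ contains none of them with probability $\exp(-\Omega(\log^2n))$. A union bound gives the first claim, and Chernoff's bound gives the second. □

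Call a solution *calm* if $e_j(S)\le B$ for all $j$. For an arbitrary set $S\subseteq I$ put
$$f(S)=\sum_j\min\{K,e_j(S)\},\qquad u_i(S)=f(S-i)-f(S+i).$$
The $j$th term of $f$ depends only on $S\cap N_j$. Thus **$u_i(S)$ depends only on which neighbors of $i$ are open**. Write $u^+(S)=\max_{i\notin S}u_i(S)$ and $u^-(S)=\min_{r\in S}u_r(S)$.

A *transfer* of facility $i$ is a nonzero linear form in the offsets of the shape
$$\sum_{j\in J_i}(a_{h_jj}-a_{ij}),\qquad h_j\in N_j,$$
where $a_{b_jj}=0$. Facility $i$ has fewer than $V_i$ transfers. Their values are the *critical values* of $i$. A nonzero term $a_{hj}-a_{h'j}$ determines both its *source* $h$ and its *destination* $h'$. So transfers of different facilities are different forms.

**Lemma 3.** *Suppose that Lemma 2(a) holds.*

*(a) On calm solutions, $F-f$ is constant, all anchors are open, and $u_i$ equals the level of $i$ for every reference $i$.*

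*(b) If $S$ is calm and one of $u_i(S)$, $v_i(S)$ is below $2B$, then they are equal. If this common value is positive, it is a critical value of $i$.*

*(c) If $\kappa(S)\le1$, then $S$ is calm, $u^\pm(S)\le B$, and $\kappa(S)=u^+(S)-u^-(S)$.*

**Proof.** Part (a) follows from the definitions; an anchor is open because it is the only member of $N_{j'}$.

For (b), write $v_i(S)=\sum_j(e_j(S-i)-e_j(S+i))$. All terms are nonnegative and $e_j(S+i)\le B$. If truncation at $K=3B$ changes a term, both $u_i(S)$ and $v_i(S)$ are at least $2B$. Otherwise they agree, and every nonzero term has the form $a_{hj}-a_{ij}$ with $h,i\in N_j$.

For (c), Lemma 2(a) gives $v_i(S)\le B$ for every closed $i$. If $b_j$ is closed, then $e_j(S)\le v_{b_j}(S)\le B$. So $S$ is calm, and (b) gives the rest. □

## 4. Clusters

Fix $0<\eta<1/4$. Constants may now depend on $\alpha$ and $\eta$. Put
$$\theta=n^{-\eta},\qquad\delta=\theta^2,\qquad\Lambda=(\log n)^3/n.$$
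Thus $\gamma\ll\Lambda\ll\delta\ll\theta\ll\beta$.

**Lemma 4.** *Condition on a pattern whose minima are at most $n-K$. Then $k$ linearly independent integer forms in the offsets take values in given sets of measures $w_1,\dots,w_k$ with probability at most $w_1\cdots w_k$.*

**Proof.** Choose $k$ offsets on which the forms have a nonsingular matrix, and condition on the others. The determinant is a nonzero integer and $K\ge1$. So the joint density of the forms is at most 1. □

An *exchange form* of two facilities $r,i$ is a nonzero form
$$\sum_{j\in J_r\cup J_i}(a_{h_jj}-a_{h'_jj}),\qquad h_j,h'_j\in N_j.$$
There are at most $V_r^2V_i^2$ of them. The gain of an improving swap between calm solutions is the value of such a form, with $h_j$ and $h'_j$ the old and new facilities of customer $j$. Transfers and exchange forms have coefficients in $\{0,\pm1\}$.

**Definition 3.** Adjacent facilities $r,i$ form a *near tie* if there are calm solutions $S$ and $S-r+i$ such that $r$ serves a customer in $S$ and $0<F(S)-F(S-r+i)\le\delta$.

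We assign to each near tie an exchange form with value in $(0,\delta]$, called its *witness*. If the swap raises the cost of some customer, the witness is the whole gain. Otherwise a customer of $r$ moves to $i$ and saves at most $\delta$, and the witness is this single term.

For a given matrix, the witness determines the pair. Indeed, $i$ is the destination of any positive term. The facility $r$ is the source of any negative term or, if there is none, of the only term.

**Definition 4.** Let $\mu\in[\beta,K]$. A facility is *$\mu$-active* if it has a critical value within $2\theta$ of $\mu$ or belongs to a near tie. Consider the connected components of the adjacency graph on the $\mu$-active facilities. Those with at least two members are *clusters*. The other active facilities are *singles*.

**Lemma 5.** *There is a constant $s$ such that the following statements are likely to hold simultaneously for all $\mu,\lambda\in[\beta,K]$.*

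*(a) Every cluster has at most $s$ facilities.*

*(b) At most $s$ clusters contain a facility with a critical value within $\Lambda$ of $\lambda$.*

*(c) The clusters contain at most $\theta^2n^{1+o(1)}$ facilities in total.*

**Proof.** Condition on a pattern with minima at most $n-K$ and all $V_i\le V$. Put $k=\lceil10/\eta\rceil$ and $s=3^{k+1}$. Round $\mu$ to a multiple of $\theta$, and let $W$ be the interval of radius $3\theta$ around it. Round $\lambda$ to a multiple of $\Lambda$, and let $W'$ be the interval of radius $2\Lambda$ around it. There are at most $n^2$ pairs $(W,W')$. It suffices to bound the failure probability for each pair by $n^{-9+o(1)}$.

Every active facility has a *certificate*: one of its transfers with value in $W$, or the witness of one of its near ties. Certificates have positive values, and one form certifies at most three facilities.

(a) A connected set of $s$ active facilities has at least $3^k$ distinct certificates. A space of dimension $d$ contains at most $3^d$ vectors with entries in $\{0,\pm1\}$. So $k$ of the certificates are linearly independent.

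These forms are transfers, or exchange forms of adjacent pairs, within distance $s$ of one facility. There are $n$ choices for that facility and then $n^{o(1)}$ for the forms. Each form takes a value in $W\cup(0,\delta]$. By Lemma 4 the probability is at most $n^{1+o(1)}(7\theta)^k\le n^{-9+o(1)}$.

(b) Suppose that a member $i$ of a cluster has a transfer with value in $W'$. Pair it with a certificate of a neighbor of $i$ in the cluster. The two forms are not opposite, since both values are positive. They are not equal, since transfers of different facilities differ and a witness has value at most $\delta$. Their coefficients lie in $\{0,\pm1\}$, so they are linearly independent.

There are $n^{1+o(1)}$ candidates for such a pair. Pairs from different clusters involve disjoint sets of columns, because no $N_j$ meets two clusters. So $s$ such clusters exist with probability at most $(n^{1+o(1)}\Lambda\theta)^s\le n^{-10+o(1)}$.

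(c) For each adjacent pair, consider events of two kinds: an exchange form of the pair takes a value in $(0,\delta]$, or two linearly independent transfers, one of each facility, take values in $W$. There are $n^{1+o(1)}$ events, each of probability $O(\theta^2)$. Choose an upper bound $M=\theta^2n^{1+o(1)}\ge\sqrt n$ on the sum of their probabilities.

Events involving disjoint sets of columns are independent. Hence $h=\lceil6M\rceil$ events with pairwise disjoint columns occur with probability at most $M^h/h!\le2^{-h}$. Each event shares columns with $n^{o(1)}$ others. So, except with this probability, at most $hn^{o(1)}$ events occur.

Now let $i$ belong to a cluster, with a neighbor $i'$ in it. If either belongs to a near tie, an event of the first kind occurs at that near tie. Otherwise an event of the second kind occurs at $i,i'$, the transfers being independent as in (b). Each event thus accounts for at most $2V$ facilities. □

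## 5. The multiplier

Until Theorem 1, fix a matrix with the properties in Lemmas 2 and 5. We also assume that distinct transfers have distinct values, which holds almost surely. The arguments are now deterministic.

**Definition 5.** If exactly $q$ references are open in $S$, the *price* of $S$ is $\lambda(S)=\max\{\beta,z_q\}$.

By Lemma 2(d), any swap changes the price by at most $\gamma$. Nevertheless, the price is an approximate KKT multiplier whenever the gap is small.

**Lemma 6.** *Let $\kappa(S)\le\delta$ and $\lambda=\lambda(S)$. Then $\lambda=z_q\le B+\gamma$, $u^-(S)\ge\beta$, and*
$$\lambda-\gamma\le u^+(S)\le\lambda+\delta,\qquad\lambda-\gamma-\delta\le u^-(S)\le\lambda.\tag{2}$$

**Proof.** By Lemma 3, $S$ is calm and $u^+-u^-\le\delta$. If $q<R$, one of the $q+1$ highest references is closed, so $u^+\ge z_{q+1}\ge z_q-\gamma$. This also holds for $q=R$. If $q>0$, some open reference has level at most $z_q$, so $u^-\le z_q$. This also holds for $q=0$, since $u^-\le B$.

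By Lemma 2(c), $z_q\ge u^-\ge u^+-\delta\ge\beta$. Hence $\lambda=z_q$. The remaining claims follow from these inequalities and $u^+\le B$. □

Consider a steep descent $S_0,S_1,\dots$, and put $\lambda_t=\lambda(S_t)$. A time $t$ is *slow* if the step $S_t\to S_{t+1}$ exists and gains at most $\delta$. Steepness then gives $\kappa(S_t)\le\delta$. Step $t$ is *quiet* if both $t$ and $t+1$ are slow, and *loud* otherwise. Since $0\le F\le Cn$,
$$\text{the number of loud steps is at most }2Cn/\delta+1.\tag{3}$$

**Lemma 7.** *Let $S\to S-r+i$ be a quiet step. If $r,i$ are adjacent, they form a near tie. Otherwise $i$ is the unique closed facility attaining $u^+(S)$, and $r$ is the unique open facility attaining $u^-(S)$. In this case $u_i(S)>u_r(S)$, and these numbers are critical values of $i$ and $r$.*

**Proof.** Both solutions are calm. Since $u_r(S)\ge\beta$, facility $r$ serves a customer. This proves the first claim.

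If $r,i$ are not adjacent, the gain is $u_i(S-r)-u_r(S)=u_i(S)-u_r(S)$. By steepness it is positive and at least $u^+-u^-$, so both extremes are attained. They lie in $[\beta,B]$ and are critical values by Lemma 3(b). The same would hold for any other facility attaining them, and different facilities have different critical values. □

We divide the descent into *epochs*. The first begins at the first slow time. An epoch that begins at time $t$ has *base* $\mu=\lambda_t$. The next one begins at the first slow time $t'>t$ with $|\lambda_{t'}-\mu|>\theta$. Within an epoch, clusters and singles are taken with respect to its base. By (2) and Lemma 7, **the quiet steps of an epoch move only $\mu$-active facilities**.

**Lemma 8.** *There are at most $n^{3\eta+o(1)}$ epochs.*

**Proof.** Consider an epoch other than the last. Let it lead from $S$ with price $\mu$ to $S'$ with price $\mu'$, and let it contain $\ell$ loud steps. The numbers of open references in $S$ and $S'$ differ by at least $\theta/\gamma$. Thus
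$$|S'\setminus S|=|S\setminus S'|\ge\theta/\gamma.$$
Let $D=S'\setminus S$ if $\mu'>\mu$, and $D=S\setminus S'$ otherwise.

Call a facility *touched* if it or a neighbor is moved by a loud step of the epoch. At most $2V\ell$ facilities are touched. An untouched $i\in D$ is moved by a quiet step, so it is active.

Suppose that such an $i$ is a single. Then none of its neighbors moves during the epoch, and $u_i(S)=u_i(S')$. If $\mu'>\mu$, then $i$ is closed in $S$ and open in $S'$, so (2) gives
$$\mu'-\gamma-\delta\le u_i\le\mu+\delta.$$
If $\mu'<\mu$, the same holds with $\mu$ and $\mu'$ exchanged. Both contradict $|\mu'-\mu|>\theta$.

So every member of $D$ is touched or lies in a cluster. Lemma 5(c) gives
$$\theta n/\log^2n\le2V\ell+\theta^2n^{1+o(1)}.$$
Hence $\ell\ge\theta n^{1-o(1)}$. By (3), the number of epochs is at most $\theta^{-3}n^{o(1)}$. □

## 6. The average case complexity

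Within an epoch, the quiet steps sort the singles and relax the clusters. We first record a fact about sorting.

Let a finite set be linearly ordered from best to worst. For a subset $O$, let $\Phi(O)$ be the number of its elements that are not among the $|O|$ best. An *operation* adds the best element outside $O$ or deletes the worst element of $O$.

**Lemma 9.** *No operation increases $\Phi$. If a sequence of operations leads from $O$ to a different set $O'$ of the same size, then $\Phi(O')<\Phi(O)$.*

**Proof.** Let $U_q$ denote the $q$ best elements, and let $q=|O|$. Then $\Phi(O)=|O\setminus U_q|=|U_q\setminus O|$. An added element lies in $U_{q+1}$, so the new value is $|O\setminus U_{q+1}|\le\Phi(O)$. A deleted element lies outside $U_{q-1}$, so the new value is $|U_{q-1}\setminus O|\le\Phi(O)$.

For the second claim keep $U_q$ fixed, and follow $x=|U_q\setminus O|$ and $y=|O\setminus U_q|$ along the sequence. While both are positive, each operation lowers one of them and leaves the other unchanged. Once $\min\{x,y\}=0$, this minimum stays zero. At both ends $x=y=\Phi$. So $\Phi$ strictly decreases unless it starts at zero, in which case $O'=U_q=O$. □

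**Lemma 10.** *An epoch with $\ell$ loud steps has $O(n+V\ell)$ steps.*

**Proof.** We construct a potential that falls on every sufficiently long run of quiet steps.

1\. *The potential.* Order the singles by decreasing $u_i(S)$, breaking ties by index. Let $\Phi(S)$ be the value of $\Phi$ on the set of open singles.

For a cluster $Q$ and a number $\lambda$, call the following moves *admissible* at a set $S\subseteq I$ of any size:

- opening $i\in Q$, if $u_i(S)$ is a critical value of $i$ and exceeds $\lambda$;
- closing $r\in Q$, if $u_r(S)$ is a critical value of $r$ and is below $\lambda$;
- swapping two facilities of $Q$, if this lowers $f$.

Let $\rho_Q(S,\lambda)$ be the greatest length of a sequence of admissible moves starting at $S$. Each move lowers $f(S)+\lambda|S|$, so $\rho_Q<2^s$ by Lemma 5(a). The number $\rho_Q$ depends on $S$ only through $Q$ and its neighbors. It depends on $\lambda$ only through comparisons with the critical values in $Q$. Put
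$$\Psi_t=\Phi(S_t)+\sum_Q\rho_Q(S_t,\lambda_t).$$
Then $0\le\Psi_t=O(n)$.

2\. *An arbitrary step raises $\Psi$ by $O(V)$.* A swap changes the status of two facilities and at most $2V$ values $u_i$. Each such change alters $\Phi$ by at most one. At a fixed price, the swap affects $\rho_Q$ for at most $2V$ clusters. The price moves by at most $\gamma$, which affects at most $s$ clusters by Lemma 5(b).

3\. *A block of $L=2^{s^2}(s2^s+1)$ consecutive quiet steps lowers $\Psi$.* Let $\lambda$ be the price at the start of the block. During the block the price stays within $L\gamma$ of $\lambda$, and $(L+1)\gamma\le\Lambda$.

Call a cluster *exceptional* if it has a critical value within $\Lambda$ of $\lambda$, and *ordinary* otherwise. By Lemma 5 there are at most $s$ exceptional clusters, and their union $X$ has at most $s^2$ facilities. For an ordinary cluster, $\rho_Q(S,\lambda_t)=\rho_Q(S,\lambda)$ throughout the block.

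Only active facilities move, and different components are not adjacent. So the values and the order of the singles are fixed. By Lemma 7, each step acts on the open singles by at most two operations. Hence $\Phi$ never increases. Likewise, $\rho_Q(S_t,\lambda)$ can change only when a member of $Q$ moves.

Suppose that step $t$ closes $r$, opens $i$, and involves an ordinary cluster $Q$. If both facilities lie in $Q$, the swap is admissible. Otherwise they are not adjacent, and Lemma 7 applies. If $i\in Q$, then (2) gives
$$u_i(S_t)\ge\lambda_t-\gamma\ge\lambda-\Lambda.$$
This is a critical value and $Q$ is ordinary, so $u_i(S_t)>\lambda$. If $r\in Q$, then $u_r(S_t)\le\lambda_t\le\lambda+\Lambda$, and in the same way $u_r(S_t)<\lambda$. In every case $Q$ makes an admissible move, and $\rho_Q$ falls by at least one.

Now consider $2^{s^2}$ consecutive steps that involve no ordinary cluster. Two of the $2^{s^2}+1$ solutions agree on $X$. They are different and both have size $p$. So their sets of open singles are different and have equal size. By Lemma 9, $\Phi$ falls.

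Thus $\Phi+\sum_{Q\text{ ordinary}}\rho_Q$ never increases in the block, and it falls in every $2^{s^2}$ steps. Its total decrease is at least $s2^s+1$. The exceptional clusters add at most $s2^s$. So $\Psi$ falls by at least one.

4\. *Counting.* Cut each maximal run of quiet steps into blocks, leaving fewer than $L$ steps over. At most $L(\ell+1)$ steps of the epoch lie outside blocks. By parts 1–3, the number of blocks is $O(n)+O(V)L(\ell+1)$. Since $L$ is a constant, the lemma follows. □

**Theorem 1.** *Fix $0<\alpha<1-1/e$ and $\varepsilon>0$. Let $(g_{ij})$ be an $n\times n$ matrix with independent entries uniform on a common interval, and let $p=\lfloor\alpha n\rfloor$. Let $T$ be the greatest length of a steep descent, over all starting solutions. Then, for large $n$,*
$$\Pr(T>n^{1+\varepsilon})=O(n^{-6})\qquad\text{and}\qquad\mathbb ET\le n^{1+\varepsilon}.$$

**Proof.** Take $\eta=\min\{\varepsilon,1\}/5$. The steps before the first epoch are loud. By (3) and Lemmas 8 and 10, it is likely that
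$$T\le n^{3\eta+o(1)}\cdot O(n)+O(Vn/\delta)\le n^{1+4\eta}.$$

For the expectation we need a bound on the far tail. Suppose that Lemma 2(a) holds and $T>x\ge n^6$. Then some three consecutive steps of a steep descent gain at most $4Cn/x<1$ in total. The three solutions at which these steps start are calm, by Lemma 3(c).

At each of these solutions, $f$ is a form in the offsets with coefficients in $\{0,1\}$. The three forms are distinct, and three distinct vertices of a cube are never collinear. So the gains of the first two steps are linearly independent exchange forms.

The number $Z$ of all exchange forms is at most $\sum_{r,i}V_r^2V_i^2$. By Lemma 2 and Hölder's inequality, $\mathbb EZ^2=O(n^4)$. Lemma 4 now gives
$$\Pr(T>x)\le\mathbb EZ^2\,(4Cn/x)^2+4^{-n}=O(n^6/x^2)+4^{-n}.$$
Since $T\le2^n$, we obtain
$$\mathbb ET\le n^{1+4\eta}+n^6\cdot O(n^{-6})+\int_{n^6}^\infty O(n^6/x^2)\,dx+2^n4^{-n}=n^{1+4\eta}+O(1).$$
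This is at most $n^{1+\varepsilon}$ for large $n$. □

Together with Lemma 1 this gives the following statement.

**Corollary 1.** *In the model of Theorem 1, best improvement and descent in $\mathrm{FM}_1$ take at most $n^{1+\varepsilon}$ steps from the worst starting solution, with high probability and in expectation.*

## 7. Lower bounds

We show that the exponent in Theorem 1 cannot be lowered and that some condition on the pivoting rule is necessary.

**Theorem 2.** *In the model of Theorem 1 there is a constant $c'>0$ such that the following statements hold with probability tending to one.*

*(a) From a uniformly random solution chosen independently of the matrix, at least $c'n$ swaps are needed to reach any solution with $\kappa\le0$.*

*(b) Some descent has at least $c'n^2$ steps.*

**Proof.** (a) Different references have different anchors, so there are at least $cn$ anchors. By Lemma 3, all of them are open in every solution with $\kappa\le0$. The number of anchors closed in a random solution is hypergeometric, with mean at least $(1-\alpha)cn$ and variance $O(n)$. By Chebyshev's inequality it exceeds half its mean with probability tending to one. A swap opens at most one anchor.

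(b) Let $S^*$ be an optimal solution, with $q$ open references. Lemma 6 gives $\beta\le z_q<2B$. By Lemma 2(d), both $q$ and $R-q$ are at least $cn$.

Consider the solutions that agree with $S^*$ outside the references. Since $S^*$ is calm, a reference can serve only its own customer in these solutions. When the reference is closed, that customer uses the anchor. So $F$ is a constant plus the sum of the levels of the closed references.

Start with the $q$ lowest references open. As long as possible, exchange an open reference for a closed one immediately above it in the order of levels. Each swap improves $F$ and lowers the sum of the open references' indices by one. There are $q(R-q)\ge c^2n^2$ swaps. □

The *height* of a transition graph is the largest distance, along improving moves, from a solution to the set of local optima. Lemma 1 and Theorems 1 and 2 determine its exponent.

**Corollary 2.** *In the model of Theorem 1, the transition graphs for Swap, $\mathrm{KL}_1$ and $\mathrm{FM}_1$ have height between $c'n$ and $n^{1+\varepsilon}$ with probability tending to one. From a uniformly random start, best improvement takes $n^{1+o(1)}$ steps in expectation.*

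## 8. Conclusions

On uniformly random square matrices with $p=\lfloor\alpha n\rfloor$ and $0<\alpha<1-1/e$, a descent that always gains at least the KKT gap stops after at most $n^{1+o(1)}$ steps with high probability. For best improvement this confirms the linear growth observed by Alekseeva et al. (2008), up to a factor $n^{o(1)}$. On the same matrices, descents without this property can be quadratically long.

We have not proved an $O(n)$ bound, and our constants grow quickly as $\varepsilon$ decreases. The first improvement, circular, random and maximal freedom rules need not be steep, so their observed linear behavior remains unexplained. It would also be interesting to treat random Euclidean instances, where the gains are no longer linear forms in independent variables.

## References

Ahn, S., Cooper, C., Cornuéjols, G., Frieze, A., 1988. Probabilistic analysis of a relaxation for the *k*-median problem. Mathematics of Operations Research 13, 1–31.

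Alekseeva, E., Kochetov, Y., Plyasunov, A., 2008. Complexity of local search for the *p*-median problem. European Journal of Operational Research 191, 736–752.

Bibak, A., Carlson, C., Chandrasekaran, K., 2021. Improving the smoothed complexity of FLIP for max cut problems. ACM Transactions on Algorithms 17 (3).

Brauer, S., 2017. Complexity of single-swap heuristics for metric facility location and related problems. In: Proceedings of CIAC 2017. arXiv:1612.01752.

Chen, X., Guo, C., Vlatakis-Gkaragkounis, E.-V., Yannakakis, M., 2023. Smoothed complexity of SWAP in local graph partitioning. arXiv:2305.15804.

Elsässer, R., Tscheuschner, T., 2011. Settling the complexity of local max-cut (almost) completely. In: Proceedings of ICALP 2011. arXiv:1004.5329.

Englert, M., Röglin, H., Vöcking, B., 2014. Worst case and probabilistic analysis of the 2-Opt algorithm for the TSP. Algorithmica 68, 190–264.

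Etscheid, M., Röglin, H., 2017. Smoothed analysis of local search for the maximum-cut problem. ACM Transactions on Algorithms 13 (2).

McDiarmid, C., 1989. On the method of bounded differences. In: Surveys in Combinatorics 1989. Cambridge University Press, pp. 148–188.

Nanda, S., Newman, C.M., Stein, D.L., 2000. Dynamics of Ising spin systems at zero temperature. In: On Dobrushin's Way: From Probability Theory to Statistical Physics. American Mathematical Society, pp. 183–194.

Tovey, C.A., 1997. Local improvement on discrete structures. In: Aarts, E., Lenstra, J.K. (Eds.), Local Search in Combinatorial Optimization. John Wiley & Sons, Chichester, pp. 57–89.
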